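# Worst-case bounds on the quality of max-product fixed points with ties

Claude

*Autonomous unpublished manuscript*

## Abstract

Vinyals, Cerquides, Farinelli and Rodríguez-Aguilar bounded the quality of max-product fixed points in pairwise Markov random fields with non-negative log-potentials. Their argument needs every belief to have a single maximiser, and a fixed point of this kind need not exist. We determine how far their bounds extend to all fixed points when ties are broken optimally, that is, when we take the best assignment that maximises every belief. Over arbitrary finite domains, the worst-case fraction of the optimum is exactly $2/(n(n-2))$ on the complete graph $K_n$ ($n\ge3$), tends to $1/6$ on large square grids, and is $(2+o(1))/d^2$ on $d$-regular graphs. On $K_{2,m}$ ($m\ge3$), where the tie-free guarantee is $1/2$, it is exactly $3/(2m)$, so planar graphs have no constant guarantee. For every connected graph, a linear program determines the worst case up to a universal constant factor.

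## 1 Introduction

Max-product belief propagation [2] is a standard heuristic for finding the maximum a posteriori (MAP) assignment of a Markov random field (MRF). On graphs with several cycles it can settle on a suboptimal assignment, and one would like to know beforehand how poor that assignment can be.

Vinyals et al. [1] gave answers that depend only on the graph, for pairwise MRFs with non-negative log-potentials. Weiss and Freeman [3] had shown that a fixed-point assignment cannot be improved on any set of variables that induces only trees and single loops. Averaging over such sets, in the manner of Pearce and Tambe [4], guarantees a third of the optimum on grids and 90% on graphs whose cycles are disjoint and have length at least 20. The averaging method was developed further in [5].

These guarantees presuppose that the fixed point singles out an assignment. The theorem of [3] needs each belief to have a unique maximiser, which the unique MAP assignment assumed in [1] does not ensure. Fixed points always exist [6], but there are open sets of MRFs in which all of them have ties. Cohen et al. [7] study such ties on single cycles. For convex variants of max-product, Kolmogorov and Wainwright [8] and Weiss et al. [9] give conditions under which all or part of a MAP assignment can be recovered despite ties. The method of [9] optimises exactly over the tied variables. We know of no approximation ratio for ordinary max-product in the presence of ties.

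In this paper we give such ratios, together with examples that limit any improvement. We keep the non-negative pairwise setting, allow arbitrary finite domains, and credit a fixed point with the *best* assignment that maximises all its beliefs. The worst cases are as follows.

| Structure | Bound of [1], without ties | Optimal tie-breaking |
|---|---|---|
| $K_n$, $n\ge3$ | $\frac1{n-2}$ | exactly $\frac2{n(n-2)}$ |
| $K_{n,m}$, $2\le n\le m$, $m\ge 3$ | $\max\{\frac1n,\frac2{n+m-2}\}$ | exactly $\frac{2n-1}{nm(n-1)}$ |
| $n\times n$ grid | $\frac n{3n-4}$ ($n$ even) | between $\frac16$ and $\frac16+O(\frac1n)$ |
| Disjoint cycles of length $\ge\ell$ (worst graph) | $\frac{\ell-2}\ell$ | between $\frac{\ell-2}{\ell+1}$ and $\frac{\ell-1}{\ell+2}$ |
| $d$-regular, $d\to\infty$ | not treated | $\frac{2+o(1)}{d^2}$ |

The examples behind this table have a unique MAP assignment. Hence no tie-breaking rule extends the bounds of [1] to all fixed points. We also determine the worst case on every connected graph up to a constant factor, and characterise the graph classes that retain a constant guarantee. Finally, for graphs of minimum degree three or more and for square grids, we show that bad fixed points of the same kind are reached from constant messages in two iterations.

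The proofs have two ingredients. The first is a normal form for fixed points, a version of the reparameterisation of Wainwright et al. [6]. We combine it with ordinary backtracking along forests and with averaging as in [1, 4]. The second is a construction that turns such a normal form back into an MRF. Its sharpest version uses voltage graphs [10] to frustrate every cycle.

## 2 Overview

### 2.1 Max-sum in pairwise MRFs

Throughout, $G=\langle V,E\rangle$ is a finite connected simple graph with at least one edge. Vertex $i$ has neighbourhood $N(i)$, degree $d_i$, and a variable $x_i$ with a finite domain. An MRF on $G$ has objective
$$\theta(x)=\sum_{i\in V}\theta_i(x_i)+\sum_{ij\in E}\theta_{ij}(x_i,x_j),$$
where all potentials are non-negative. We write $x^*$ for a maximiser and assume $\theta(x^*)>0$.

Max-sum, which is max-product in the log domain, updates all messages simultaneously by
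$$m_{ij}(x_j)\leftarrow\max_{x_i}\,[\theta_{ij}(x_i,x_j)+h_{ij}(x_i)],\qquad h_{ij}=\theta_i+\sum_{k\in N(i)\setminus j}m_{ki}.$$
A *fixed point* is a family of messages that the update changes only by additive constants. Its *beliefs* are $b_i=\theta_i+\sum_{j\in N(i)}m_{ji}$.

### 2.2 Ties and decodings

**Definition 1.** Given a fixed point, let $T_i$ be the set of maximisers of $b_i$. A *decoding* is an assignment in $\prod_iT_i$, and $D$ is the largest value of $\theta$ over decodings. We define $\rho(G)$ as the infimum of $D/\theta(x^*)$ over all MRFs on $G$ and all their fixed points.

A fixed point is *tie-free* if every $T_i$ is a singleton. The following standard example shows that perturbing the potentials need not produce one.

**Example 1.** Take a triangle of binary variables, with pairwise potentials close to $\mathbf 1[x_i\ne x_j]$ and unary potentials close to zero. A tie-free fixed point would lift to a tie-free fixed point on the 6-cycle covering the triangle, and so would be optimal there [11]. But a lifted assignment has value at most about 4, while an alternating one has value about 6.

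## 3 Bounding decodings from both sides

### 3.1 A normal form for fixed points

Consider any fixed point and put $s_{ij}(x_i)=\max h_{ij}-h_{ij}(x_i)$. This function has minimum zero and does not depend on the additive constants in the messages. We may therefore choose those constants so that
$$m_{ij}(x_j)=\max_{x_i}\,[\theta_{ij}(x_i,x_j)-s_{ij}(x_i)].\tag{1}$$
Define
$$B_i=\max b_i,\qquad \varphi_{ij}=\max_{x_i,x_j}\,[\theta_{ij}(x_i,x_j)-s_{ij}(x_i)-s_{ji}(x_j)],\qquad S_i=B_i-\sum_{j\in N(i)}\varphi_{ij}.$$
Choosing values at which the functions $s$ vanish shows that $m_{ij}\ge0$ and $\varphi_{ij}\ge0$. Hence also $b_i\ge0$. We abbreviate $S=\sum_iS_i$ and $\varphi=\sum_{ij\in E}\varphi_{ij}$.

**Proposition 1.** *Let $x_i\in T_i$ and $j\in N(i)$.*

*(a) We have $m_{ji}(x_i)=\varphi_{ij}+s_{ij}(x_i)$ and $S_i=\theta_i(x_i)+\sum_{k\in N(i)} s_{ik}(x_i)\ge0$.*

*(b) Some $x_j\in T_j$, called a partner of $x_i$, satisfies*
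$$\theta_{ij}(x_i,x_j)=\varphi_{ij}+s_{ij}(x_i)+s_{ji}(x_j)\ge\max\{m_{ji}(x_i),m_{ij}(x_j)\}.$$

*Proof.* We have $b_i=\max h_{ij}-s_{ij}+m_{ji}$. Maximising and using (1) gives $B_i=\max h_{ij}+\varphi_{ij}$. Hence, for every value $z$ of variable $i$,
$$m_{ji}(z)=\varphi_{ij}+s_{ij}(z)-(B_i-b_i(z)).\tag{2}$$
This gives the first identity in (a), and summing over the neighbours gives the second.

For (b), let $x_j$ attain the maximum defining $m_{ji}(x_i)$. The stated equality follows from (a). By (1), it implies $m_{ij}(x_j)\ge\varphi_{ij}+s_{ji}(x_j)$. Then (2), applied at $j$, forces $x_j\in T_j$. The inequality now follows from (a). □

Call numbers $p_i\ge1$ *admissible* if
$$\sum_{ij\in E}\min(g_i,g_j)\le\sum_ip_ig_i\qquad\text{for all }g\ge0.$$
A constant $p\ge1$ is admissible if every vertex set $U$ spans at most $p|U|$ edges. To see this, apply the hypothesis to $U=\{i:g_i>u\}$ and integrate over $u\ge0$.

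**Proposition 2.** *For every fixed point and every admissible $p$,*
$$\theta(x^*)\le\sum_iB_i+\sum_{ij\in E}\min(B_i,B_j),\tag{3}$$
$$\theta(x^*)\le\sum_ip_iS_i+\sum_{ij\in E}(p_i+p_j-1)\varphi_{ij}.\tag{4}$$

*Proof.* Let $g_i=B_i-b_i(x_i^*)$, which lies in $[0,B_i]$. By (1) and (2),
$$\theta_{ij}(x_i^*,x_j^*)\le m_{ij}(x^*_j)+s_{ij}(x_i^*)=m_{ij}(x_j^*)+m_{ji}(x_i^*)-\varphi_{ij}+g_i.$$
By symmetry we may replace $g_i$ by $\min(g_i,g_j)$. Summing over edges and adding the unary potentials gives
$$\theta(x^*)\le\sum_i(B_i-g_i)-\varphi+\sum_{ij\in E}\min(g_i,g_j).$$
This implies (3). By admissibility, the right side is at most
$$\sum_i\big(B_i+(p_i-1)g_i\big)-\varphi\le\sum_ip_iB_i-\varphi,$$
which is the right side of (4). □

### 3.2 Decoding along forests

Let $F\subseteq E$ be a forest. Choose a root in each component of $\langle V,F\rangle$, give it any value that maximises its belief, and extend outwards by partners. By Proposition 1, the resulting decoding satisfies
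$$\theta(x)\ge\sum_{ij\in F}\varphi_{ij}+\sum_{i}\Big[\theta_i(x_i)+\sum_{j:\,ij\in F}s_{ij}(x_i)\Big].\tag{5}$$
Call $i$ *full* if all its edges lie in $F$. A full vertex contributes exactly $S_i$ to the second sum. A leaf $i$ attached to $j$ contributes $\lambda_{ij}(x_i)=\theta_i(x_i)+s_{ij}(x_i)$.

Let $\alpha_{ij}$ and $\alpha_{ij}+\beta_{ij}$ be the minimum and maximum of $\lambda_{ij}$ over $T_i$. A leaf always contributes at least $\alpha_{ij}$. If we choose it as the root, we can make it contribute $\alpha_{ij}+\beta_{ij}$.

**Proposition 3.** *If $d_i\ge2$, then*
$$\frac{S_i}{d_i-1}\le\sum_{j\in N(i)}\Big(\frac{\alpha_{ij}}{d_i-1}+\frac{\beta_{ij}}{d_i}\Big).$$

*Proof.* For $k\in N(i)$, let $x_i\in T_i$ attain $\alpha_{ik}$. Then
$$S_i\le\sum_j\lambda_{ij}(x_i)\le\sum_j\alpha_{ij}+\sum_{j\ne k}\beta_{ij}.$$
Average over $k$ and divide by $d_i-1$. □

### 3.3 Building fixed points from templates

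We now reverse Proposition 1.

**Definition 2.** A *template* on $G$ consists of:

- finite non-empty sets $X_i$ and non-negative functions $\theta_i$ on them;
- numbers $\varphi_{ij}=\varphi_{ji}\ge0$, and functions $s_{ij}$ on $X_i$ with minimum zero;
- for each edge, a relation $R_{ij}\subseteq X_i\times X_j$ in which every element of $X_i$ and of $X_j$ occurs.

We require $\theta_i+\sum_j(\varphi_{ij}+s_{ij})$ to be a constant $B_i$ on $X_i$.

The MRF of a template has domains $X_i\cup\{\star\}$. On $R_{ij}$ we set $\theta_{ij}=\varphi_{ij}+s_{ij}+s_{ji}$. We also set $\theta_{ij}(\star,\star)=c_{ij}$, where
$$0\le c_{ij}\le\min(B_i,B_j)-\varphi_{ij}.$$
Unless stated otherwise, $c_{ij}$ takes its largest allowed value. All remaining entries of the potentials are zero.

**Proposition 4.** *The messages with $m_{ji}=\varphi_{ij}+s_{ij}$ on $X_i$ and $m_{ji}(\star)=0$ form a fixed point of this MRF. Its belief $b_i$ equals $B_i$ on $X_i$ and $0$ at $\star$.*

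*Proof.* We have $h_{ij}=B_i-\varphi_{ij}-s_{ij}$ on $X_i$ and $h_{ij}(\star)=0$. Subtract $\max h_{ij}=B_i-\varphi_{ij}$ from the updated message.

At $x_j\in X_j$, each related $x_i$ yields $\varphi_{ij}+s_{ji}(x_j)$, and every other value yields at most zero. At $\star$, the values in $X_i$ yield a maximum of zero, and $\star$ yields $c_{ij}-(B_i-\varphi_{ij})\le0$. So the messages are reproduced. The beliefs follow by summation. □

Any template can be *twisted*. Fix a spanning tree $F$ and let $\Gamma=\mathbb Z_2^{E\setminus F}$. Let $e_{ij}\in\Gamma$ be zero for $ij\in F$, and the unit vector of $ij$ otherwise. Replace $X_i$ by $X_i\times\Gamma$, with all functions ignoring the second coordinate. Relate $(x_i,\gamma)$ to $(x_j,\gamma')$ when $(x_i,x_j)\in R_{ij}$ and $\gamma+\gamma'=e_{ij}$.

The vectors $e_{ij}$ never sum to zero around a cycle. Hence, in any assignment of a twisted template, the edges that carry related pairs form a forest.

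**Example 2 (pointers).** Suppose that $G$ has minimum degree at least two. Let $X_i=N(i)$, so that a value points to a neighbour. Put $\theta_i=0$ and $\varphi_{ij}=0$, and let
$$s_{ij}(k)=\begin{cases}0&k=j,\\ 1/(d_i-1)&k\ne j.\end{cases}$$
Relate two values when at least one of them points along their edge. Then $B_i=c_{ij}=1$ and $T_i=X_i$.

In a decoding, an edge is rewarded only if one endpoint $i$ points to the other endpoint $j$ and $j$ does not point back. The reward is $1/(d_j-1)$, and we charge it to $i$. Each vertex is charged at most once, so
$$D\le\sum_i\max_{j\in N(i)}\frac1{d_j-1},\qquad\text{while}\qquad\theta(x^*)=|E|.\tag{6}$$
After twisting, at most $|V|-1$ edges are rewarded, so the smallest summand in (6) can be dropped.

The all-$\star$ assignment is the unique MAP assignment if $|E|>|V|$, or if the template is twisted. Indeed, no potential exceeds 1, and any other assignment either has an edge with exactly one $\star$ or is a decoding.

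This example also explains why we break ties optimally. If the vertices point along a perfect matching, the decoding has value zero.

## 4 Quality guarantees on fixed points with ties

### 4.1 Complete graphs and graphs of bounded degree

**Proposition 5.** *For $n\ge3$, $\rho(K_n)=\dfrac2{n(n-2)}$.*

*Proof.* The twisted pointer MRF has $D\le(n-1)/(n-2)$ and $\theta(x^*)=n(n-1)/2$. This gives the upper bound.

For the lower bound, choose a centre $j$ uniformly, and let $F$ be its star. Choose a root $i\ne j$ uniformly, and give it a value that maximises $\lambda_{ij}$. Taking expectations in (5) and applying Proposition 3,
$$D\ge\frac2n\varphi+\frac Sn+\frac1n\sum_i\sum_{j\ne i}\Big(\alpha_{ij}+\frac{\beta_{ij}}{n-1}\Big)\ge\frac2n\varphi+\frac{n-1}{n(n-2)}S.$$
With $p=(n-1)/2$, inequality (4) reads $\theta(x^*)\le(n-2)\varphi+\frac{n-1}2S$. Both pairs of coefficients have ratio $2/(n(n-2))$. □

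Ties therefore cost a factor of exactly $n/2$ relative to the bound of [1]. The same quadratic behaviour occurs on every regular graph of large degree.

**Proposition 6.** *Let $d\ge3$ and $\eta=1-(1+\ln d)/d$. If $G$ has maximum degree at most $d$, then $\rho(G)\ge2\eta/d^2$. If $G$ is $d$-regular, then $\rho(G)\le2/(d(d-1))$.*

*Proof.* The upper bound is (6).

For the lower bound, fix a decoding $x$ and mark each vertex independently with probability $q=(\ln d)/d$. Each unmarked vertex $j$ that has marked neighbours picks one of them, $i$, uniformly, and switches to a partner of $x_i$. The edge $ij$ then earns at least $m_{ji}(x_i)$.

The probability that $j$ picks a given neighbour $i$ is
$$(1-q)\frac{1-(1-q)^{d_j}}{d_j}\ge(1-q)\frac{1-(1-q)^d}d\ge\frac{(1-q)(1-1/d)}d\ge\frac\eta d.$$
Each vertex $i$ also keeps $\theta_i(x_i)$ with probability at least $q\ge\eta/d$. Hence $D\ge(\eta/d)\sum_iB_i$. With $p=d/2$, inequality (4) gives $\theta(x^*)\le(d/2)\sum_iB_i$. □

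The loss is smaller when few values are tied, and in particular for binary variables.

**Proposition 7.** *Let $G$ have maximum degree at most $d$, where $d\ge3$. If $|T_i|\le k$ for all $i$, then a uniformly random decoding has expected value at least $\theta(x^*)/(k(d-1))$. If $G$ is $d$-regular and $k\ge2$ divides $d$, then some fixed point with all $|T_i|=k$ has $D\le2\theta(x^*)/((k-1)d)$.*

*Proof.* Conditioned on either endpoint, an edge carries a pair of partners with probability at least $1/k$. Thus
$$\mathbb E\,\theta_{ij}\ge(\varphi_{ij}+\mathbb E\,s_{ij}+\mathbb E\,s_{ji})/k.$$
Proposition 1(a) then gives $\mathbb E\,\theta\ge(S+\varphi)/k$. By (4) with $p=d/2$, we have $\theta(x^*)\le(d-1)(S+\varphi)$.

For the example, split the edges at each vertex into $k$ equal groups, and let a value point along one whole group. Put $s_{ij}=0$ on that group and $s_{ij}=k/(d(k-1))$ elsewhere. Define the rest as in Example 2. Then $B_i=1$ and $\theta(x^*)\ge d|V|/2$. In a decoding, each vertex is charged for at most $d/k$ edges, so $D\le|V|/(k-1)$. □

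### 4.2 Bounds for specific structures

#### 4.2.1 Bipartite graphs

**Proposition 8.** *For $2\le n\le m$ and $m\ge3$,*
$$\rho(K_{n,m})=\frac{2n-1}{nm(n-1)}.$$

*Proof.* Let the two sides be $U$ and $W$, with $|U|=n$ and $|W|=m$. The twisted pointer MRF has $\theta(x^*)=nm$ and
$$D\le\frac n{n-1}+\frac m{m-1}-\frac1{m-1}=\frac{2n-1}{n-1}.$$

For the lower bound, write $S_U$ and $S_W$ for the sums of $S_i$ over the two sides. Choose $u\in U$ and distinct $w,w'\in W$ uniformly. Let $F$ consist of all edges at $u$ or $w$, and root it at $w'$ with a value that maximises $\lambda_{w'u}$. By (5),
$$D\ge\frac{n+m-1}{nm}\varphi+\frac{S_U}n+\frac{S_W}m+\frac1m\sum_{i\in W}\sum_{j\in U}\Big(\frac{m-1}n\alpha_{ij}+\frac{\beta_{ij}}n\Big).$$
Since $(m-1)(n-1)\ge n$, Proposition 3 shows that the last term is at least $S_W/(m(n-1))$. Therefore
$$D\ge\frac{n+m-1}{nm}\varphi+\frac{S_U}n+\frac{nS_W}{m(n-1)}.\tag{7}$$

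For $i\in U$ and $j\in W$, we have $\min(g_i,g_j)\le((n-1)g_i+ng_j)/(2n-1)$. So the numbers
$$p_U=\frac{m(n-1)}{2n-1},\qquad p_W=\frac{n^2}{2n-1},$$
which are both at least 1, are admissible. Moreover, $p_U+p_W-1=(n-1)(n+m-1)/(2n-1)$. Multiplying the right side of (4) by $(2n-1)/(nm(n-1))$ gives exactly the right side of (7). □

For fixed $n$, the bound of [1] stays at $1/n$ as $m$ grows, whereas ours tends to zero. In particular $\rho(K_{2,m})=3/(2m)$, although $K_{2,m}$ is planar and has treewidth two. Sparsity alone gives no guarantee once ties are allowed.

#### 4.2.2 Two-dimensional grids

**Proposition 9.** *Every connected subgraph $G$ of a square grid has $\rho(G)\ge1/6$. The $n\times n$ grid has $\rho\le1/6+O(1/n)$, even with at most five values per variable.*

*Proof.* Choose uniformly a direction (rows or columns) and a residue modulo 3. Select the lines in that direction with that residue, and let $F$ contain every edge that touches a selected line. A vertex outside these lines has at most one neighbour on them, so $F$ is a forest.

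Every vertex is full with probability at least $1/3$. Every edge lies in $F$ with probability $\frac12(\frac13+\frac23)=\frac12$. Thus (5) gives $D\ge S/3+\varphi/2$. With $p=2$, inequality (4) gives $\theta(x^*)\le2S+3\varphi$, and so $D\ge\theta(x^*)/6$.

On the $n\times n$ grid, the untwisted pointer MRF has $D\le n^2/3+O(n)$ and $\theta(x^*)=2n(n-1)$. □

The guarantee is met by the best of six explicit decodings, so no optimisation over the tied values is needed.

#### 4.2.3 Variable-disjoint cycles

**Proposition 10.** *Suppose that the cycles of $G$ are pairwise vertex-disjoint and have length at least $\ell\ge3$. Then $\rho(G)\ge(\ell-2)/(\ell+1)$. The infimum of $\rho$ over such graphs is at most $(\ell-1)/(\ell+2)$.*

*Proof.* A vertex set $U$ contains at most $|U|/\ell$ cycles, so $p=1+1/\ell$ is admissible. Hence
$$\theta(x^*)\le(1+1/\ell)S+(1+2/\ell)\varphi.$$
Deleting a uniformly random edge from each cycle leaves a forest, and (5) gives
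$$D\ge(1-2/\ell)S+(1-1/\ell)\varphi.$$
The smaller ratio of coefficients is $(\ell-2)/(\ell+1)$.

For the upper bound, connect $r$ cycles of length $\ell$ by $r-1$ bridges. Twist the template that has singleton sets $X_i$, $\theta_i=s_{ij}=0$, and $\varphi_{ij}$ equal to 1 on cycle edges and 0 on bridges. Then $B_i=2$, so $c_{ij}$ is 1 on cycle edges and 2 on bridges. We obtain $D\le r(\ell-1)$. The all-$\star$ assignment is the unique optimum and has value $r\ell+2(r-1)$. Let $r\to\infty$. □

For $\ell=20$, the 90% of [1] is replaced by a value between 85.7% and 86.4%.

### 4.3 Bounds for arbitrary structures

Given vertex weights $t\ge0$, let $\hat t_i$ be the total weight of the neighbours of $i$ after removing the heaviest one:
$$\hat t_i=\min_{k\in N(i)}\sum_{j\in N(i)\setminus k}t_j.$$
Define
$$\kappa(G)=\max\Big\{\sum_{ij\in E}\min(\hat t_i,\hat t_j)\;:\;t\ge0,\ \sum_it_i=1\Big\}.$$
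The objective is concave and piecewise linear. Introducing a variable for each minimum gives a linear program with $O(|E|)$ variables and constraints.

**Proposition 11.** *For every connected graph $G$,*
$$\frac1{10+45\kappa(G)}\le\rho(G)\le\min\Big\{1,\frac1{\kappa(G)}\Big\}.$$

*Proof of the upper bound.* Assume $\kappa>0$, and let $t$ attain it. Modify Example 2 by choosing, for each pointer $k\in N(i)$, numbers $s_{ij}(k)\in[0,t_j]$ with
$$s_{ik}(k)=0,\qquad\sum_js_{ij}(k)=\hat t_i.$$
This is possible by the definition of $\hat t_i$, and it gives a template even if $G$ has leaves.

Now $B_i=\hat t_i$, so the all-$\star$ assignment has value $\kappa$. The value $\star$ belongs to $T_i$ only if $B_i=0$, and then it earns nothing. In a decoding, vertex $i$ is charged at most $t_i$. Hence $D\le1$.

*Proof of the lower bound.* For a decoding $x$, define
$$r_j(x)=\max_{i\in N(j)}\ \max_{z\in T_j}\,[\theta_j(z)+\theta_{ij}(x_i,z)].$$
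We first claim that
$$\sum_jr_j(x)\le3D.\tag{8}$$
Let $\pi(j)$ be a neighbour that attains $r_j(x)$. Every subgraph of the graph with edges $\{j,\pi(j)\}$ has at most as many edges as vertices, so this graph is 3-colourable. Take a colour class $C$ and switch each $j\in C$ to its maximising value $z$. No $\pi(j)$ with $j\in C$ is switched, and the edges $\{j,\pi(j)\}$ for $j\in C$ are distinct. Thus $\sum_{j\in C}r_j(x)\le D$, which proves (8).

Now fix a decoding $x$. Let $w(i)$ be a neighbour $j$ that maximises $m_{ji}(x_i)$, and let $x_i'\in T_i$ be a partner of $x_{w(i)}$. This defines a second decoding $x'$. Write $r=r(x)$ and $r'=r(x')$. For every edge $ij$, Proposition 1(b) gives
$$m_{ji}(x_i)\le r_j,\qquad m_{ji}(x_i')\le r_j',\qquad\theta_i(x_i')+m_{w(i)i}(x_i')\le r_i.$$
Also $\theta_i(x_i)\le r_i$. It follows that, for every $k\in N(i)$,
$$B_i\le r_i+\sum_{j\in N(i)\setminus k}(2r_j+r_j').\tag{9}$$
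For $k=w(i)$, this comes from expanding $B_i=b_i(x_i')$. For $k\ne w(i)$, expand $B_i=b_i(x_i)$ and use $m_{ki}(x_i)\le m_{w(i)i}(x_i)$.

Start with the weights $t_j=2r_j+r_j'$. Then let every vertex $i$ of degree at least two add $r_i$ to the weights of two of its neighbours. By (8), $\sum_jt_j\le15D$.

Put $M_i=\max(B_i,r_i)$. By (9), $M_i\le\hat t_i$ if $d_i\ge2$, and $M_i=r_i$ if $d_i=1$. Treating pendant edges separately, we get
$$Q:=\sum_{ij\in E}\min(M_i,M_j)\le\kappa\sum_jt_j+\sum_ir_i\le(15\kappa+3)D.$$
Finally, $m_{ji}(x_i)\le\min(B_i,r_j)\le\min(M_i,M_j)$. Summing the identities $B_i=b_i(x_i)$ therefore gives $\sum_iB_i\le D+2Q$. By (3),
$$\theta(x^*)\le D+3Q\le(10+45\kappa)D.\qquad\square$$

The proof only uses the decoding $x$ and the six decodings obtained from the colour classes. All seven can be computed from the fixed point in time linear in the size of the MRF.

We can now identify the obstruction to a constant guarantee. For $X\subseteq V$, let $Y(X)$ be the set of vertices outside $X$ with at least two neighbours in $X$. Put
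$$\sigma(G)=\max_{X\ne\emptyset}|Y(X)|/|X|.$$

**Corollary 12.** *On a class of connected graphs, $\rho$ is bounded away from zero if and only if $\sigma$ is bounded.*

*Proof.* By Proposition 11, it suffices to compare $\sigma$ with $\kappa$.

Suppose $\sigma\ge1$, and let $X$ attain it. Regard each vertex of $Y=Y(X)$ as an edge joining two of its neighbours in $X$. Repeatedly delete vertices of degree at most one from this multigraph, together with their edges. This does not decrease $|Y|/|X|$, so we may assume that its minimum degree is at least two.

Put $t=1$ on $X$ and on two incident members of $Y$ for each vertex of $X$, and put $t=0$ elsewhere. Then $\sum_it_i\le3|X|$ and $\hat t\ge1$ on $X\cup Y$. At least $2|Y|$ edges of $G$ join $X$ to $Y$, so $\kappa\ge2\sigma/3$.

Conversely, we first bound the density of $G$ by a standard sampling argument. Suppose a subgraph $H$ has minimum degree $d\ge4$. Put each of its vertices in $X$ independently with probability $2/d$. A binomial variable with mean 2 has median 2, so each vertex of $H$ lies in $Y(X)$ with probability at least $1/4$. Taking expectations in $|Y(X)|\le\sigma|X|$ gives $d\le8\sigma$.

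Every subgraph thus has a vertex of degree at most $\delta=\max(3,8\sigma)$, and every set $U$ spans at most $\delta|U|$ edges. Hence, for every $X$,
$$\sum_i\max\{|N(i)\cap X|-1,0\}\le2\delta\,|X\cup Y(X)|\le2\delta(1+\sigma)|X|.$$
Integrating over the level sets $X$ of $t$ gives $\sum_i\hat t_i\le2\delta(1+\sigma)\sum_it_i$. Since $\delta$ is admissible, $\kappa\le2\delta^2(1+\sigma)$. □

### 4.4 Reaching and perturbing the bad fixed points

One might hope that max-sum never finds these fixed points, or that they disappear under a small change of the potentials. We address the two possibilities in turn.

**Proposition 13.** *Let $G$ have minimum degree at least three, and let $0<\varepsilon<1/3$. The pointer MRF, twisted or not, can be modified so that:*

- *its MAP assignment is unique and has value $(1-\varepsilon)|E|$;*
- *max-sum reaches a fixed point from constant messages in two iterations;*
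- *the decodings of this fixed point, and their values, are those of Example 2.*

*Proof.* Lower every $c_{ij}$ to $c=1-\varepsilon$. For each $j\in N(i)$, give variable $i$ a new value $\diamond_j$, and set
$$\theta_{ij}(\diamond_j,x_j)=c+s_{ji}(x_j)\qquad(x_j\in X_j).$$
All other new entries are zero. Extend the messages of Proposition 4 by $\bar m_{ij}(\diamond_i)=c$ and $\bar m_{ij}(\diamond_k)=0$ for $k\ne i$, and call the result $\bar m$.

Call a family of messages *good* if it equals $\bar m$ on the old values and is at most $\bar m$ on the new ones. For a good family,
$$h_{ij}=1-s_{ij}\ \text{ on }X_i,\qquad h_{ij}(\star)=0,\qquad h_{ij}(\diamond_j)\le0,\qquad h_{ij}(\diamond_k)\le c\quad(k\ne j).$$
Every maximum in the update is therefore attained in $X_i$. The updated message equals $1+s_{ji}$ on $X_j$, equals $1+c$ at $\diamond_i$, and equals 1 elsewhere. This is $\bar m_{ij}+1$. In particular, $\bar m$ is a fixed point. Its belief at each new value is $c<1$, so $T_i=X_i$.

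From zero messages, the first update gives $\max_{x_i}\theta_{ij}(x_i,x_j)$. Since $s_{ij}\le1/2<c$, this equals $c+s_{ji}$ on $X_j$ and $c$ at $\star$. It is at most $2c$ at $\diamond_i$, and zero at the other new values. After subtracting $c$, the family is good. The second update thus produces $\bar m$.

To find the MAP assignment, distribute the value of any assignment among the vertices. A vertex with a value in $X_i$ receives its terms $s_{ij}$, which total at most 1. A vertex with a new value receives at most $c$. A vertex with value $\star$ receives $c/2$ for each neighbour with value $\star$. Since $cd_i/2>1$, the all-$\star$ assignment is the unique optimum. □

Actual runs therefore approach the upper bounds of Proposition 5 for $n\ge4$, of Proposition 6, and of Proposition 8 for $n\ge3$.

They also approach $1/6$ on large square grids. There, first replace $X_i$ at each corner by a single value with $\theta_i=1$ and $s_{ij}=0$, related to all pointers of its neighbours. This changes the bound on $D$ by $O(1)$. A corner's first message is exactly $\bar m_{ij}+1$, and the rest of the convergence argument is unchanged.

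**Proposition 14.** *Let $G$ be $d$-regular with $d\ge3$, and let $\varepsilon'>0$. There is a non-empty open set of MRFs on $G$, each with a unique MAP assignment and a fixed point satisfying*
$$\frac D{\theta(x^*)}\le\frac{2(|V|-1)}{|V|\,d(d-1)}+\varepsilon'.$$

*Proof.* Twist the template with singleton sets, $\varphi_{ij}=1$ and $\theta_i=s_{ij}=0$, so that $X_i=\Gamma$. Take $c_{ij}=d-1-\varepsilon$ for a small $\varepsilon>0$. Then $D\le|V|-1$, and the all-$\star$ assignment is the unique optimum, with value $(d-1-\varepsilon)|E|$. It suffices to show that a fixed point with $T_i=\Gamma$ exists for all potentials $\theta'$ within a sufficiently small distance $\xi$ of $\theta$.

Consider the linear equations
$$m_{ji}(\gamma)+m_{ij}(\gamma+e_{ij})=1+\theta'_{ij}(\gamma,\gamma+e_{ij}),\qquad\theta_i'(\gamma)+\sum_jm_{ji}(\gamma)=B.$$
The graph of related pairs on $V\times\Gamma$ is connected, because the fundamental cycles of the spanning tree generate $\Gamma$. The unknowns $m_{ji}(\gamma)$ label the edges of its subdivision, and the equations prescribe their sum at every vertex of that subdivision.

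On a connected bipartite graph, such a system is solvable exactly when the prescribed sums on the two sides have equal totals. This condition determines $B=d+O(\xi)$. By linearity, there is a solution with $m_{ji}(\gamma)=1+O(\xi)$. Put
$$m_{ij}(\star)=\max_\gamma\,[\theta'_{ij}(\gamma,\star)+B-m_{ji}(\gamma)]-(B-1)=O(\xi).$$

Now apply the update and subtract $B-1$. At $\gamma+e_{ij}$, the related value $\gamma$ yields exactly $m_{ij}(\gamma+e_{ij})$, while the other values yield at most $O(\xi)$. At $\star$, the values in $\Gamma$ yield $m_{ij}(\star)$, while $\star$ yields $-\varepsilon+O(\xi)$. For small $\xi$ we therefore have a fixed point. Its beliefs equal $B$ on $\Gamma$ and $O(\xi)$ at $\star$. □

On $K_n$ and $K_{n,n}$, the first term in this bound is exactly $\rho$. For $n\ge4$ and $n\ge3$ respectively, these two worst cases are thus unchanged for generic potentials.

## 5 Conclusions

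We have determined what the guarantees of [1] become at arbitrary fixed points of non-negative pairwise MRFs when ties are broken optimally. The grid bound is halved, the bound for complete graphs loses a factor of $n/2$, and the bipartite bound can lose an unbounded factor. For general graphs, the worst case is $\Theta(1/(1+\kappa(G)))$.

These limits concern assignments that maximise every belief. They do not apply to procedures that leave the sets $T_i$, such as fixing a variable and running max-sum again. Twisting uses exponentially large domains, although in the pointer examples it only removes one summand of (6). Propositions 13 and 14 use different MRFs, and we do not claim that their fixed points are attracting. It remains open whether the failure on $K_{2,m}$ persists for generic potentials, and what the exact constant is for variable-disjoint cycles.
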